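\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rate}{\mathsf{r}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\textbf{Dependent errors can lower the degree of ill-posedness in multiplicative deconvolution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pointwise estimation of the invariant density of $X_j$ from $Y_j=X_jU_j$, where the errors form a stationary process of known law. For ordinary smooth errors of order $\kappa$, the rate $n^{-2s/(1+2\kappa+2s)}$ of the independent case is known to persist under weak dependence. We show that, for a given error process, this rate can be suboptimal by a power of $n$. For uniform or beta errors linked by any Gaussian copula with spectral density bounded above and away from zero, the minimax risk is $n^{-2s/(1+\theta\kappa+2s)+o(1)}$, where $\theta\in(1,2]$ is given by a variational formula. One negative autocorrelation, however small, forces $\theta<2$. For the Markov copula with parameter $\rho$, we find $\theta=2$ if $\rho\ge0$ and $\theta=2(1+\rho^2)/(1+3\rho^2)$ if $\rho<0$. The result holds for independent signals with light logarithmic tails. Under a non-degeneracy condition on the copula, it also holds for strongly mixing signals whose dependence is unknown.
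\end{abstract}

\section{Introduction}

Let $(X_j)$ be a positive stationary process whose invariant density $f_X$ is unknown, and suppose that it is seen only through
\begin{equation}\label{eq:model}
Y_j=X_jU_j,\qquad j=1,\dots,n.
\end{equation}
The errors $(U_j)$ form a second stationary process, independent of the first, with known law and invariant density $g$. The aim is to estimate $f_X(x)$ at a point $x>0$.

For independent data, the case of uniform errors is the multiplicative censoring model of Vardi \cite{Vardi}. General errors were treated with the Mellin transform by Belomestny and Goldenshluger \cite{BG} and by Brenner Miguel, Comte and Johannes \cite{BCJ}. If $f_X$ has smoothness $s$ and the Mellin transform of $g$ decays like $|t|^{-\kappa}$, the optimal mean squared error is of order
\begin{equation}\label{eq:classical}
n^{-2s/(1+2\kappa+2s)},
\end{equation}
as in additive deconvolution (Fan \cite{Fan}). The number $\kappa$ is the degree of ill-posedness.

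Most work on dependent data keeps the errors independent. See Masry \cite{Masry}, Comte, Dedecker and Taupin \cite{CDT} and Kulik \cite{Kulik} for the additive model, and Brenner Miguel and Phandoidaen \cite{BP} for \eqref{eq:model}. Our starting point is the paper of Trong, Ha and Hung \cite{THH}, where both processes are strongly mixing. They show that the estimator of \cite{BG} keeps the rate \eqref{eq:classical} and the asymptotic variance of the independent case. Their matching lower bound comes from the submodel of independent data, so it describes the least favourable error process. It leaves open the best rate for the dependent error process that is actually present.

We determine the exponent of this rate for beta errors, including uniform ones, whose serial dependence is given by a Gaussian copula. The minimax risk is
\begin{equation}\label{eq:new}
n^{-2s/(1+\theta\kappa+2s)+o(1)},
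\end{equation}
where $\theta$ depends only on the autocorrelations and can take any value in $(1,2]$. Thus the marginal law of the errors does not determine the degree of ill-posedness. Even $1$-dependent errors can reduce it from $\kappa$ to almost $\kappa/2$. We know of no earlier result of this kind for ordinary smooth errors.

Here is the informal reason. At resolution $b$, the information lies in the observations with $1-U_j\le b$, which form a fraction of order $b^\kappa$ of the sample. If they could be recognised, the effective sample size would be $nb^{\kappa}$. With independent errors they cannot, and it is $nb^{2\kappa}$. Under negative dependence, an error very close to $1$ tends to have a neighbour very close to $0$. That neighbour is visible, because it produces a very small observation. The exponent $\theta$ measures how well the useful observations can be recognised in this way.

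Some ingredients have precedents. Weighting observations by their precision is the idea behind heteroscedastic deconvolution (Delaigle and Meister \cite{DM}), where the precisions are given. The behaviour of a Gaussian copula given one extreme coordinate is familiar from Heffernan and Tawn \cite{HT}. In the simplest cases $\theta$ is the exponent in Nelson's hypercontractive inequality \cite{Nelson}. Removing a bias by extrapolation in a tuning parameter recalls SIMEX \cite{CS}. The two main new steps are a construction of weights that stay unbiased whatever the dependence of the signal, and a lower bound based on transformations of the latent variables that leave all observations unchanged.

Section 2 defines the estimators and lists the assumptions. Section 3 introduces $\theta$ and the weights. Section 4 states the minimax theorems, and Section 5 treats two examples. All proofs are in Section 6.

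\section{Construction of the estimators}

\subsection{Mellin transform}

Write $g^{mt}(t)=\int_0^\infty u^{it}g(u)\,du$, and similarly for other densities on $\R_+$. It is convenient to put
\[
\xi_j=-\ln X_j,\qquad \varepsilon_j=-\ln U_j,\qquad Z_j=-\ln Y_j=\xi_j+\varepsilon_j,\qquad y_0=-\ln x .
\]
Let $f$ be the density of $\xi_0$ and $\phi(t)=f_X^{mt}(-t)$ its characteristic function. Then $f_X(x)=f(y_0)/x$. For a sequence $a$ and a set $S\subset\Z$ we write $a_S=(a_j)_{j\in S}$. Inequalities between vectors are coordinatewise.

\subsection{The proposed estimators}

Let $K$ be a kernel whose Fourier transform $K^{ft}$ is smooth, real, even, supported in $[-1,1]$ and equal to $1$ near $0$. Given a finite set $S\subset\Z\setminus\{0\}$, weights $w_t:\R^S\to\mathbb C$ and a bandwidth $b=b_n$, define
\begin{equation}\label{eq:est}
\widehat\Psi(t)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}e^{itZ_j}w_t(Z_{j+S}),\qquad
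\widehat f_n(x)=\frac1{2\pi x}\int e^{-ity_0}K^{ft}(tb)\widehat\Psi(t)\,dt .
\end{equation}
Here $\mathcal J$ is the set of $j\in[1,n]$ with $j+S\subset[1,n]$. The constant weights $w_t=1/g^{mt}(-t)$ give the estimator of \cite{BG,THH}. We keep them for $|t|\le b^{-1/2}$, and we always take $w_{-t}=\overline{w_t}$. For larger $t$ the weights select observations whose neighbours show a particular extreme pattern.

\subsection{Assumptions}

\noindent\textbf{Assumption A}
\begin{enumerate}
\item[$(A_1)$] $g(u)$ is proportional to $u^{\nu-1}(1-u)^{\kappa-1}$ on $(0,1)$, where $\nu,\kappa>0$.
\item[$(A_2)$] $U_j=F_U^{-1}(\Phi(G_j))$, where $F_U$ and $\Phi$ are the distribution functions of $g$ and of $\mathcal N(0,1)$. The sequence $(G_j)_{j\in\Z}$ is stationary and Gaussian, with mean $0$, variance $1$ and known autocorrelations $\rho_k$. Its spectral density is bounded above and away from zero.
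\end{enumerate}

\noindent Let $\mathcal F_{x,r}(A,s)$, $r>1$, be the local H\"older class of \cite{BG,THH}. With $l$ the largest integer less than $s$, its members are the densities whose derivatives of orders $1,\dots,l$ are bounded by $A$ on $[x/r,rx]$, and whose $l$th derivative is $(s-l)$-H\"older there with constant $A$.

\medskip
\noindent\textbf{Assumption B}
\begin{enumerate}
\item[$(B_1)$] $f_X\in\mathcal F_{x,r}(A,s)$ and $f\le M$.
\item[$(B_2)$] $\E\exp(\xi_0^2/M)\le M$.
\item[$(B_3)$] The strong mixing coefficients of $(X_j)$ satisfy $\alpha_X(k)\le Mk^{-2}$. For every finite $S$, the vector $\xi_S$ has a density bounded by $M^{|S|}$.
\end{enumerate}

\begin{remark}
Under $(A_1)$, $g^{mt}$ is a constant multiple of $\Gamma(\nu+it)/\Gamma(\nu+\kappa+it)$, so $|g^{mt}(t)|\asymp(1+|t|)^{-\kappa}$. Uniform errors have $\nu=\kappa=1$. Condition $(A_2)$ covers every invertible stationary Gaussian ARMA process. Condition $(B_2)$ allows log-normal signals and signals bounded away from $0$ and $\infty$.
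\end{remark}

\section{Preliminary results}

Assumption A is in force from now on. The matrix $\Sigma=(\rho_{i-j})$ is a bounded invertible operator on the space $\mathbb H$ of real square summable sequences. Put $\Omega=\Sigma^{-1}$, and give $\mathbb H$ the inner product $\langle a,v\rangle=a^\top\Omega v$ and the corresponding norm $\|\cdot\|$. Define
\[
\mathcal C(a)=\{v\in\mathbb H:\ v_j=a_j\text{ if }a_j\le0,\ \ v_j\ge0\text{ if }a_j>0\},\qquad J(a)=\min_{v\in\mathcal C(a)}\|v\|^2,
\]
\begin{equation}\label{eq:theta}
\theta=\inf\big\{2\|a\|^2-J(a):\ a\in\mathbb H,\ a_0=1\big\}.
\end{equation}
One may think of $a$ as the shape of a large excursion of $G$. Only its negative coordinates can be read from the data, and $\mathcal C(a)$ consists of the shapes that look the same.

For $N\subset\Z\setminus\{0\}$ let $R_N^2=1-\Var(G_0\mid G_N)$. For $N=\Z\setminus\{0\}$ this number is $R^2=1-1/\Omega_{00}<1$.

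\begin{theorem}\label{th:theta}
\begin{enumerate}
\item[(a)] $2/(1+R^2)\le\theta\le2$.
\item[(b)] If $\rho_N\le0$, then $\theta\le2/(1+R_N^2)$. In particular, $\theta\le2/(1+\rho_k^2)$ if $\rho_k<0$. Moreover, $\theta=2/(1+R^2)$ if $\rho_j\le0$ for all $j\ne0$ with $\Omega_{0j}\ne0$.
\item[(c)] If $\Omega_{ij}\le0$ for all $i\ne j$, then $\theta=2$.
\end{enumerate}
\end{theorem}

The estimators use a finite version of \eqref{eq:theta}. For finite $S$ put $Q(a_S)=a_S^\top\Sigma_S^{-1}a_S$, where $\Sigma_S$ is the covariance matrix of $G_S$. This is the least value of $\|a\|^2$ over all extensions of $a_S$. In $Q(1,a_N)$ the first entry is the coordinate with index $0$.

A \emph{configuration} consists of disjoint finite sets $N\ne\emptyset$ and $P$ in $\Z\setminus\{0\}$, and a vector $a_N<0$, such that
\begin{equation}\label{eq:config}
\E[G_0\mid G_N=a_N]<1,\qquad a_P:=\E[G_P\mid G_0=1,G_N=a_N]>0 .
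\end{equation}
Its \emph{value} is
\[
\vartheta=2Q(1,a_N)-J_*,\qquad J_*=\min_{v_P\ge0}Q(a_N,v_P).
\]
Taking $v_P=a_P$ shows that $\vartheta\ge1$. The conditions \eqref{eq:config} are open in $a_N$, and $\vartheta$ is continuous in $a_N$. With coordinatewise operations, put
\[
u^*=a_N^2/(2\nu),\qquad I(u)=\tfrac12Q\big(1,-\sqrt{2\nu u}\big).
\]
The configuration is \emph{regular} if the Hessian $I''(u^*)$ is nonsingular.

\begin{theorem}\label{th:config}
\begin{enumerate}
\item[(a)] If $\theta<\theta'<2$, there is a configuration with value less than $\theta'$.
\item[(b)] Suppose that the graph on $N\cup\{0\}$ which joins $i$ and $j$ when $\rho_{i-j}\ne0$ is connected. Then an arbitrarily small change of $a_N$ makes the configuration regular.
\end{enumerate}
\end{theorem}

Write $\varepsilon_j=\psi(G_j)$. The map $\psi:\R\to(0,\infty)$ is a decreasing bijection, and we denote its inverse by $\gamma$. For large $t$ put
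\[
L=\gamma(1/t),\qquad \ell=L^2 .
\]
We shall see that $\ell\sim2\kappa\ln t$.

\begin{theorem}\label{th:weights}
Fix a regular configuration, $\theta'>\vartheta$ and $D>0$, and let $S=N\cup P$. For all large $t$ there are weights $w_t$, Borel in $t$, such that
\begin{align}
|w_t(y+\varepsilon_S)|&\le e^{C(\ell+|y|)}&&\text{for all }y\in\R^S,\label{eq:W1}\\
\E|w_t(y+\varepsilon_S)|^2&\le t^{\theta'\kappa}&&\text{for }|y|\le\ell^{2/3},\label{eq:W2}\\
\big|\E[e^{it\varepsilon_0}w_t(y+\varepsilon_S)]-1\big|&\le t^{-D}&&\text{for }|y|\le\ell^{2/3}.\label{eq:W3}
\end{align}
\end{theorem}

The constant weights satisfy \eqref{eq:W3} exactly, but their second moment is of order $t^{2\kappa}$. Since \eqref{eq:W3} holds separately for each value $y$ of the neighbouring signals, the dependence of the signal need not be known.

\section{Main results}

For a class $\mathcal P$ of laws of $(X_j)$, let
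\[
\mathcal R_n(\mathcal P)=\inf_{\widehat f}\sup_{\mathcal P}\E\big|\widehat f-f_X(x)\big|^2,\qquad \rate(\theta)=n^{-2s/(1+\theta\kappa+2s)} .
\]
The infimum is over all functions of $Y_1,\dots,Y_n$, and the error process is fixed. In the following theorems $s>0$ is arbitrary, and $M$ exceeds a constant depending only on $x,r,A,s$.

\begin{theorem}\label{th:iid}
Let Assumption A hold, and let $\mathcal P_{iid}$ be the class of i.i.d.\ signals satisfying $(B_1)$ and $(B_2)$. Then
\[
\mathcal R_n(\mathcal P_{iid})=\rate(\theta)\,n^{o(1)} .
\]
\end{theorem}

The next theorem concerns the situation of \cite{THH}, in which both processes are dependent.

\begin{theorem}\label{th:mix}
Let Assumption A hold, and let $\mathcal P_{mix}$ be the class of stationary signals satisfying $(B_1)$--$(B_3)$. Suppose that $\rho_k\ne0$ for all $k\ge1$, or that $\rho_k\le0$ for all $k\ge1$, or that $\theta=2$. Then
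\[
\mathcal R_n(\mathcal P_{mix})=\rate(\theta)\,n^{o(1)} .
\]
Even if none of the three conditions holds, $\mathcal R_n(\mathcal P_{mix})\le\rate\big(2/(1+\rho_k^2)\big)n^{o(1)}$ for every $k$ with $\rho_k<0$.
\end{theorem}

Some control of the tails is necessary. Without it, a very small observation can always be attributed to the signal.

\begin{theorem}\label{th:heavy}
Let Assumption A hold, and let $\mathcal P_0$ be the class of i.i.d.\ signals satisfying only $(B_1)$. Then $\mathcal R_n(\mathcal P_0)=\rate(2)\,n^{o(1)}$.
\end{theorem}

\begin{remark}
The theorems identify the exponent, but not the factor $n^{o(1)}$. Our estimators use the joint law of the errors, while that of \cite{THH} needs only $g$. We do not know whether the condition on the autocorrelations in Theorem \ref{th:mix} can be removed.
\end{remark}

\section{Examples}

\subsection{Markov errors}

Let $\rho_k=\rho^{|k|}$ with $|\rho|<1$. Then $\Omega$ is tridiagonal, $\Omega_{01}=-\rho/(1-\rho^2)$ and $R^2=2\rho^2/(1+\rho^2)$. Theorem \ref{th:theta} gives
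\[
\theta=2\quad(\rho\ge0),\qquad\qquad\theta=\frac{2(1+\rho^2)}{1+3\rho^2}\quad(\rho<0).
\]
Theorems \ref{th:iid} and \ref{th:mix} both apply.

For $\rho<0$ and i.i.d.\ signals there is a simple estimator, and $(B_2)$ can be weakened. Take $0<\lambda<\nu/(2+2\rho^2)$ and $S=\{-1,1\}$. For $|t|>b^{-1/2}$ use
\begin{equation}\label{eq:power}
w_t(Z_{j+S})=\frac{(Y_{j-1}Y_{j+1})^{-\lambda}}{\widehat c\;m(t)},\qquad m(t)=\E\big[U_0^{-it}(U_{-1}U_1)^{-\lambda}\big].
\end{equation}
Here $\widehat c$ is the larger of $M^{-2}$ and the sample mean of $(Y_{j-1}Y_{j+1})^{-\lambda}/m(0)$. Put
\[
\theta_\lambda=2-\frac{4\lambda\rho^2}{\nu-\lambda(1-\rho^2)} .
\]
This decreases to $\theta$ as $\lambda\uparrow\nu/(2+2\rho^2)$.

\begin{pro}\label{pro:markov}
Let $\rho<0$, and let $\mathcal P_1$ be the class of i.i.d.\ signals satisfying $(B_1)$ and $\E(X_0^\nu+X_0^{-\nu})\le M$. With $b=n^{-1/(1+\theta_\lambda\kappa+2s)}$, the estimator \eqref{eq:est}, \eqref{eq:power}, projected on $[0,M/x]$, has risk at most $\rate(\theta_\lambda)n^{o(1)}$ on $\mathcal P_1$. For large $M$, $\mathcal R_n(\mathcal P_1)=\rate(\theta)n^{o(1)}$.
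\end{pro}

With uniform errors, this moment condition is met by the gamma and Weibull densities used in the simulations of \cite{THH}.

\subsection{The $1$-dependent stationary process}

Let $-1/2<\rho_1<0$ and $\rho_k=0$ for $k\ge2$. Then $\Omega_{00}=(1-4\rho_1^2)^{-1/2}$, so
\[
\theta=\frac2{2-\sqrt{1-4\rho_1^2}} .
\]
This tends to $1$ as $\rho_1\downarrow-1/2$. Again Theorems \ref{th:iid} and \ref{th:mix} both apply. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Minimax exponents $4/(5+\theta)$ for uniform errors and $s=2$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Error process & $\theta$ & Exponent\\ \hline
Independent, or Markov with $\rho>0$ & $2$ & $0.571$\\
$1$-dependent, $\rho_1=-0.3$ & $5/3$ & $0.600$\\
Markov, $\rho=-0.5$ & $10/7$ & $0.622$\\
Markov, $\rho=-0.9$ & $362/343$ & $0.661$\\ \hline
\end{tabular}
\end{table}

\section{Proofs}

The positive constants $c,C$ may change from line to line. We fix a smooth function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

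\subsection{Proof of Theorems \ref{th:theta} and \ref{th:config}}

We use the inequality $\|a\|^2\ge a_0^2$ and, for finite $N$, the regression identity
\begin{equation}\label{eq:regr}
Q(a_0,a_N)=Q(a_N)+\frac{(a_0-\E[G_0\mid G_N=a_N])^2}{1-R_N^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:theta}]
(a) The sequence $a=(\rho_j)$ has norm $1$, so $\theta\le2$. Let $\mathbf e$ be the unit sequence at index $0$, and put $\tau=1/(2\Omega_{00}-1)\le1$. If $a_0=1$, then $a-\tau\mathbf e\in\mathcal C(a)$. Hence
\begin{align*}
2\|a\|^2-J(a)&\ge2\|a\|^2-\|a-\tau\mathbf e\|^2=\|a+\tau\mathbf e\|^2-2\tau^2\Omega_{00}\\
&\ge(1+\tau)^2-2\tau^2\Omega_{00}=\frac2{1+R^2}.
\end{align*}

(b) Let $N$ be finite and $a_N=2\rho_N/(1+R_N^2)\le0$. Then $Q(a_N)=4R_N^2/(1+R_N^2)^2$, and \eqref{eq:regr} gives
\begin{equation}\label{eq:explicit}
\E[G_0\mid G_N=a_N]=\frac{2R_N^2}{1+R_N^2}<1,\qquad 2Q(1,a_N)-Q(a_N)=\frac2{1+R_N^2}.
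\end{equation}
The extension $a$ of $(1,a_N)$ of least norm has $J(a)\ge Q(a_N)$, which proves the bound. Infinite $N$ follows by exhaustion. For $N=\{j\ne0:\Omega_{0j}\ne0\}$ we have $R_N=R$.

(c) Write $a=a^++a^-$ with $a^-=\min(a,0)\in\mathcal C(a)$. The hypothesis gives $\langle a^+,a^-\rangle\ge0$. So $2\|a\|^2-\|a^-\|^2\ge2\|a^+\|^2\ge2$ when $a_0=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:config}]
(a) For a finite set $T\ni0$, define $J_T$ and $\theta_T$ like $J$ and $\theta$, with $(\R^T,Q)$ in place of $(\mathbb H,\|\cdot\|^2)$. For $a\in\mathbb H$ we have $Q(a_T)\le\|a\|^2$. Also $J_T(a_T)\uparrow J(a)$ as $T\uparrow\Z$, because any weak limit point of the least-norm extensions of the minimisers lies in $\mathcal C(a)$. So we can fix $T$ with $\theta_T<\theta'$.

The function $J_T$ is upper semicontinuous. Indeed, let $v$ be admissible for $a$, and let $a'$ be close to $a$. Replacing $v_j$ by $a'_j$ wherever $a_j\le0$ gives a vector close to $v$ that is admissible for $a'$. Since $2Q-J_T\ge Q$, the infimum $\theta_T$ is attained at some $a$, and $\theta_T\ge1$.

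Let $N=\{j:a_j\le0\}$ and $P=\{j\ne0:a_j>0\}$. By homogeneity, $2Q(a')-J_T(a')-\theta_T(a'_0)^2$ is nonnegative near $a$, and it vanishes at $a$. Small changes of the positive coordinates do not affect $J_T$. Therefore $\partial_jQ(a)=0$ for $j\in P$, and $\partial_0Q(a)=\theta_T>0$. With \eqref{eq:regr}, these relations give \eqref{eq:config} and $Q(a)=Q(1,a_N)$.

Let $v$ attain $J_T(a)$. By convexity, $Q(a)\ge Q(v)+Q(a-v)$. If $v_0=0$, then $Q(a-v)\ge1$ and $\theta_T\ge2$, which is false. So $v_0>0$. It follows that $N\ne\emptyset$, since otherwise $v=0$. It also follows that the constraint on $v_0$ can be dropped, and so $J_T(a)=J_*$. Finally, decrease $a_N$ slightly to make it strictly negative.

(b) Let $\Theta$ be the inverse of $\Sigma_{N\cup\{0\}}$. Its graph is also connected, because inversion preserves block diagonal form. Put $a_0=1$ and $a_j=-\sqrt{2\nu u_j}$. Then $I(u)$ is an affine function plus $\sum_{i<j}\Theta_{ij}a_ia_j$. Differentiation shows that $(-4u_iu_j\partial_i\partial_jI)_{i,j\in N}$ is the Laplacian matrix for the edge weights $\Theta_{ij}a_ia_j$, with row and column $0$ deleted. By the matrix-tree theorem, its determinant is the polynomial
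\[
\sum_{\text{spanning trees}}\ \prod_{\text{edges }ij}\Theta_{ij}a_ia_j .
\]
Label the points of $N$ by $1,\dots,|N|$ and substitute $a_j=z^{2^j}$. The edges then have distinct degrees in $z$, so the spanning tree of largest total degree is unique. The polynomial is therefore nonzero, and its zero set has empty interior.
\end{proof}

\subsection{Proof of Theorem \ref{th:weights}}

We need four lemmas. None of them requires regularity.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(a)] As $v\downarrow0$, we have $\gamma(v)^2\sim2\kappa\ln(1/v)$, $v\gamma'(v)\gamma(v)\to-\kappa$ and $v\gamma''(v)/\gamma'(v)\to-1$.
\item[(b)] For $v>0$ and $k\ge1$, $|\gamma^{(k)}(v)|\le C_k(v\wedge1)^{-k}(1+|\gamma(v)|)^{-1}$. For $k=1$ the reverse inequality holds with another constant.
\item[(c)] $\gamma$ extends holomorphically to large $z$ with $|\arg z|<\pi/4$, and $\gamma(z)\sim-\sqrt{2\nu z}$ there.
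\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\varepsilon_0$ is proportional to $e^{-\nu v}(1-e^{-v})^{\kappa-1}$. Its distribution function $F$ thus satisfies $F(v)=v^\kappa h_0(v)$ and $1-F(v)=e^{-\nu v}h_1(e^{-v})$, with $h_0,h_1$ holomorphic and nonzero near $0$. The Mills ratio $\mathsf m(y)=\int_0^\infty e^{-yu-u^2/2}du$ satisfies $\mathsf m(y)\sim1/y$ and $\mathsf m^{(k)}(y)=O(|y|^{-k-1})$ as $y\to\infty$ in $|\arg y|\le\pi/4$. The identity $1-\Phi(\gamma)=F$ gives the first claim in (a), and also
\[
\gamma'=-\frac{F'}F\,\mathsf m(\gamma)=-\frac{F'}{1-F}\,\mathsf m(-\gamma).
\]
Repeated differentiation of the first expression near $0$, and of the second near $\infty$, gives (b) and the rest of (a). For (c), the function $w=\gamma^2/2$ solves
\[
w=\nu z-\ln h_1(e^{-z})-\ln\sqrt{2\pi}+\ln\mathsf m(\sqrt{2w}).
\]
For large $z$ in the sector, the right side is a holomorphic contraction of the disc $|w-\nu z|\le|z|^{1/2}$.
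\end{proof}

For fixed $\sigma>0$ and $\mu\in\mathbb C$, put
\[
p_\mu(v)=\frac{|\gamma'(v)|}{\sigma\sqrt{2\pi}}\,e^{-(\gamma(v)-\mu)^2/2\sigma^2},\qquad\chi(t,\mu)=\int_0^\infty e^{itv}p_\mu(v)\,dv .
\]
For real $\mu$, these are the density and the characteristic function of $\psi(\mathcal N(\mu,\sigma^2))$. We have $|p_\mu|=e^{(\Im\mu)^2/2\sigma^2}p_{\Re\mu}$. Lemma \ref{lem:gamma}(b), applied to the derivatives of $\ln p_\mu$, gives
\begin{equation}\label{eq:deriv}
|p_\mu^{(k)}(v)|\le C_k\Big(1+\frac{|\mu|}{1+|\gamma(v)|}\Big)^k(v\wedge1)^{-k}|p_\mu(v)| .
\end{equation}

\begin{lemma}\label{lem:chi}
\begin{enumerate}
\item[(a)] For $0<\eta<1$, $D>0$, large $t$ and all $\mu$,
\[
|\chi(t,\mu)|\le e^{(\Im\mu)^2/2\sigma^2}\Big[\pr\{\mathcal N(\Re\mu,\sigma^2)\ge(1-\eta)L\}+C(1+|\mu|)^Ce^{-D\ell}\Big].
\]
\item[(b)] Uniformly for $y$ in compact subsets of $\{\Re y<1\}$, as $t\to\infty$,
\[
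\chi(t,Ly)=t^{-1}p_{Ly}(1/t)\big[\Gamma(\beta)e^{i\pi\beta/2}+o(1)\big],\qquad\beta=\kappa(1-y)/\sigma^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v_1=\psi((1-\eta)L)=t^{-(1-\eta)^2+o(1)}$. Split the integral with the cutoff $\zeta(2v/v_1)$. The part near $0$ gives the first term. In the other part, integrate by parts $k$ times and use \eqref{eq:deriv}. This gains a factor $C_k(1+|\mu|)^k(tv_1)^{-k}$, and $k$ is arbitrary.

(b) Let $p^*(u)=p_{Ly}(u/t)/p_{Ly}(1/t)$. We must find the limit of $\int e^{iu}p^*(u)du$. By Lemma \ref{lem:gamma}(a), uniformly in $0<u\le\sqrt t$,
\[
u\,(\ln p^*)'(u)=\frac\kappa{\sigma^2}\Big(1-\frac{yL}{\gamma(u/t)}\Big)-1+o(1).
\]
The ratio $L/\gamma(u/t)$ lies in $(0,2]$ on this range, is at most $1$ for $u\le1$, and tends to $1$ locally uniformly. Hence $p^*(u)\to u^{\beta-1}$ locally uniformly, and $|p^*(u)|\le u^{c-1}$ on $(0,1]$. Using \eqref{eq:deriv} as well, we get
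\[
|p^{*(k)}(u)|\le C_ku^{C-k}\quad(1\le u\le\sqrt t),\qquad\int_{\sqrt t}^\infty|p^{*(k)}|\le C_kL^kt^{C-k/2},
\]
with $C$ independent of $k$. Split the integral with the cutoff $\zeta(u/T)$, $T\ge1$. Integration by parts shows that the outer part is $O(1/T)+o(1)$. The inner part tends to $\int e^{iu}\zeta(u/T)u^{\beta-1}du$. As $T\to\infty$, this tends to the Fourier transform of $u_+^{\beta-1}$ at $1$, which is $\Gamma(\beta)e^{i\pi\beta/2}$.
\end{proof}

Now fix a configuration. For $\Lambda\ge0$, define the complex density $q=q_{t,\Lambda}$ by
\[
\E\Big[e^{it\varepsilon_0-\Lambda\sum_{j\in P}\varepsilon_j}F(\varepsilon_N)\Big]=\int F(z)q(z)\,dz\qquad\text{for bounded }F.
\]
Clearly $\int|q|\le1$.

\begin{lemma}\label{lem:q}
There is a complex ball about $u^*$ on which, for large $t$, the map $u\mapsto q(\ell u)$ is holomorphic and has no zeros. On this ball $-\ell^{-1}\ln|q(\ell u)|\to\Re I(u)$, uniformly in $u$ and in bounded $\Lambda$.
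\end{lemma}

\begin{proof}
Let $\delta$ be the radius of the ball, and put $g_N=\gamma(\ell u)$. By Lemma \ref{lem:gamma}(c), $g_N/L\to-\sqrt{2\nu u}$, and the Jacobian $\prod_j(-\gamma'(\ell u_j))$ has modulus of exact order $L^{-|N|}$. Let $\varphi$ denote joint densities of coordinates of $G$.

For $\Lambda=0$, the function $q_{t,0}(\ell u)$ is the Jacobian times $\varphi(g_N)\chi(t,\E[G_0\mid G_N=g_N])$, with $\sigma^2=1-R_N^2$. For small $\delta$ the claim follows from \eqref{eq:config}, Lemma \ref{lem:chi}(b) and \eqref{eq:regr}.

For general $\Lambda$, the difference $q_{t,0}-q_{t,\Lambda}$ is the Jacobian times
\[
\int\chi\big(t,\E[G_0\mid G_N=g_N,G_P=g_P]\big)\Big(1-e^{-\Lambda\sum_P\psi(g_j)}\Big)\varphi(g_N,g_P)\,dg_P,
\]
now with $\sigma^2=1-R_{N\cup P}^2$. This is holomorphic in $u$. By Lemma \ref{lem:chi}(a), for any $D$ its modulus is eventually at most
\[
e^{C\delta\ell}\int_{g_0\ge(1-\delta)L}\min\Big(1,\Lambda\sum_P\psi(g_j)\Big)\varphi(g_0,\Re g_N,g_P)\,dg_0\,dg_P+e^{-D\ell}.
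\]
By \eqref{eq:config}, $(1,a_N,a_P)$ is the unique minimiser of $Q$ on $\{v_0\ge1,\ v_N=a_N\}$, and the minimum is $2I(u^*)$. Where $g_P\ge La_P/2$, Lemma \ref{lem:gamma}(a) gives $\Lambda\sum_P\psi(g_j)\le e^{-c\ell}$. The remaining region, scaled by $1/L$, stays away from the minimiser. So both regions contribute at most $\exp\{-\ell(I(u^*)+c-C\delta)\}$ for large $t$, with $c,C$ independent of $\delta$ and $\Lambda$. For small $\delta$ this is $o(|q_{t,0}(\ell u)|)$.
\end{proof}

By the Borel--Carath\'eodory inequality, on a smaller ball
\begin{equation}\label{eq:It}
I_t(u):=-\ell^{-1}\ln\frac{q(\ell u)}{q(\ell u^*)}\longrightarrow I(u)-I(u^*)\quad\text{with all derivatives.}
\end{equation}

\begin{lemma}\label{lem:moment}
Let $\theta'>\vartheta$. There are $\eta,\Lambda_0>0$ such that, for large $t$, \eqref{eq:W1} and \eqref{eq:W2} hold whenever
\begin{equation}\label{eq:envelope}
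|w_t(z)|\le e^{\ell(I(u^*)+\eta)}\,\mathbf 1\{|z_N-\ell u^*|\le\eta\ell\}\max_{\Lambda_0\le\Lambda\le\Lambda_0+1}e^{-\Lambda\sum_Pz_j}.
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:W1} holds because $\varepsilon_j\ge0$. For $|y|\le\ell^{2/3}$ and large $t$,
\[
\E|w_t(y+\varepsilon_S)|^2\le e^{\ell(Q(1,a_N)+3\eta)}\,\E\Big[\mathbf 1\{|G_N/L-a_N|\le C\eta\}\,e^{-2\Lambda_0\sum_P\psi(G_j)}\Big].
\]
The event $G_P\ge-\eta L$ contributes at most $e^{-\ell(J_*-C\eta)/2}$ to the last expectation. Off this event $\sum_P\psi(G_j)\ge c\eta^2\ell$, so the contribution is smaller still once $\Lambda_0$ is large. The result is at most $e^{\ell(\vartheta+C\eta)/2}$. Since $e^{\ell/2}=t^{\kappa+o(1)}$, a small $\eta$ gives \eqref{eq:W2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weights}]
Take $\eta,\Lambda_0$ from Lemma \ref{lem:moment}. The estimates below are uniform in $\Lambda\in[\Lambda_0,\Lambda_0+1]$. Let $d=|N|$ and $\lambda_t=\nabla I_t(u^*)$. With the bilinear dot product, put
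\[
\tilde q(z)=e^{\lambda_t\cdot z}\,\frac{q(\ell u^*+z)}{q(\ell u^*)}=e^{-\ell\,\Xi_t(z/\ell)} .
\]
By \eqref{eq:It}, the functions $\Xi_t$ are holomorphic and uniformly bounded on a fixed ball. They satisfy $\Xi_t(0)=0$, $\nabla\Xi_t(0)=0$ and $\Xi_t''(0)\to I''(u^*)$. So for some $\delta_0>0$,
\begin{equation}\label{eq:qtilde}
|\ln\tilde q(z)|\le C|z|^2/\ell,\qquad|\nabla\ln\tilde q(z)|\le1/2\qquad(|z|\le2\delta_0\ell).
\end{equation}
Let $\mathcal D=\{y\in\mathbb C^d:|y|\le\delta_0\ell\}$ and $\mathcal Aw(y)=\int_{\R^d}w(z)\tilde q(z-y)dz$. Our aim is to solve $\mathcal Aw(y)=e^{-\lambda_t\cdot y}$ approximately. Let $\delta>0$ be small and fixed. In Steps 1 and 2 the constants $C$ do not depend on $\delta$.

\medskip\noindent\textbf{Step 1:} we obtain exponentials from complex translates of $\tilde q$.

Let $\lambda\in\mathbb C^d$ with $|\lambda|\le\delta$. By regularity and the inverse function theorem, $\nabla\Xi_t(u_\lambda)=\lambda$ for some $u_\lambda$ with $|u_\lambda|\le C\delta$. Choose a complex matrix $\mathsf B$ with $\mathsf B^\top I''(u^*)\mathsf B=\mathrm{Id}$. Put
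\[
F(z)=e^{\lambda\cdot z}\tilde q(z),\qquad z(v)=\ell(u_\lambda+\mathsf Bv),\qquad\Upsilon(y)=\int_{[-\delta,\delta]^d}F(z(v)-y)\,dv .
\]
Taylor's formula at the critical point gives $F(z(v))=F(z(0))e^{-\ell h(v)}$ on the cube, where $|h(v)-|v|^2/2|\le C\delta|v|^2$ for large $t$. Comparison with the Gaussian integral shows that, for small $\delta$,
\[
|\Upsilon(0)|\ge\ell^{-d/2}|F(z(0))|\ge e^{-C\delta^2\ell}.
\]
For $v$ on the boundary of the cube and $y\in\mathcal D$, \eqref{eq:qtilde} gives $|F(z(v)-y)|\le|F(z(0))|e^{-\delta^2\ell/4+|y|}$. Each $y$-derivative of $F(z(v)-y)$ is a linear combination of its $v$-derivatives, so $\nabla\Upsilon(y)$ is an integral over that boundary. Hence $|\Upsilon(y)/\Upsilon(0)-1|\le e^{-\delta^2\ell/5+|y|}$. Multiplying by $e^{\lambda\cdot y}$, we get
\begin{equation}\label{eq:complex}
\Big|\int_{[-\delta,\delta]^d}\frac{e^{\lambda\cdot z(v)}}{\Upsilon(0)}\,\tilde q(z(v)-y)\,dv-e^{\lambda\cdot y}\Big|\le e^{-\delta^2\ell/5+2|y|}\qquad(y\in\mathcal D).
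\end{equation}
Here $|e^{\lambda\cdot z(v)}/\Upsilon(0)|\le e^{C\delta^2\ell}$.

\medskip\noindent\textbf{Step 2:} we replace the complex points $z(v)$ by real ones.

Let $k=\lceil\delta\ell\rceil$. For $\tau\in[0,1)^d$, apply tensor Lagrange interpolation to $z\mapsto\tilde q(z-y)$ on the grid $\tau+\{0,\dots,k\}^d$. The grid and all points $z(v)$ lie in a ball $|z|\le C_0k$. On that ball the absolute values of the Lagrange basis polynomials have sum at most $((Ck)^k/k!)^d\le C_1^k$. The constants $C_0,C_1\ge1$ do not depend on $\delta$.

Put $T=e^3C_1$. For small $\delta$, \eqref{eq:qtilde} gives $|\tilde q(z-y)|\le e^{CT^2\delta^2\ell+|y|}$ on $|z|\le TC_0k$. By Cauchy's estimates, on $|z|\le C_0k$ this function differs from its Taylor polynomial of degree $k$ by at most $T^{-k}e^{CT^2\delta^2\ell+|y|}$. Interpolation reproduces that polynomial. So for small $\delta$ the interpolation error at $z(v)$ is at most $e^{-2\delta\ell+|y|}$.

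Substitute the interpolation formula in \eqref{eq:complex} and average over $\tau$. We obtain a function $w^{[\lambda]}$, supported in $[0,k+1]^d$, such that
\begin{equation}\label{eq:real}
|w^{[\lambda]}|\le e^{C\delta\ell},\qquad|\mathcal Aw^{[\lambda]}(y)-e^{\lambda\cdot y}|\le e^{-\delta^2\ell/6+2|y|}\quad(y\in\mathcal D).
\end{equation}

\noindent\textbf{Step 3:} we approximate a general function, and iterate.

Fix $D'>0$ and put $k'=\lceil4D'\ell/\ln\ell\rceil=o(\ell)$. Let $F_0$ be holomorphic on $\mathcal D$ with $|F_0(y)|\le e^{C_2|y|}$, where $C_2\ge2$ is fixed. Let $\Pi(y)=\sum_{|\alpha|\le k'}c_\alpha y^\alpha/\alpha!$ be its Taylor polynomial. Cauchy's estimates at radii $|\alpha|$ and $k'$ give
\[
|c_\alpha|\le C^{|\alpha|},\qquad|F_0(y)-\Pi(y)|\le e^{C_2k'}(\ell^{2/3}/k')^{k'}\le e^{-D'\ell}\quad(|y|\le\ell^{2/3}).
\]
The monomial $y^\alpha/\alpha!$ is the mean of $\lambda^{-\alpha}e^{\lambda\cdot y}$ over the torus $|\lambda_j|=\delta/\sqrt d$. Hence $\Pi$ is the integral of $e^{\lambda\cdot y}$ against a complex measure of total variation at most $(C/\delta)^{k'}=e^{o(\ell)}$. Integrating \eqref{eq:real} against this measure gives a function $w$ with $|w|\le e^{C\delta\ell+o(\ell)}$ and
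\[
F_0=\mathcal Aw+(F_0-\Pi)+e^{-\delta^2\ell/7}F_1 .
\]
Here $F_1$ is holomorphic on $\mathcal D$ and $|F_1(y)|\le e^{2|y|}$. So the argument can be repeated with $F_1$. After $\lceil14D'/\delta^2\rceil$ rounds we have a function $w$, with the same support and a bound of the same form, such that $|F_0-\mathcal Aw|\le3e^{-D'\ell}$ for $|y|\le\ell^{2/3}$.

Apply this to $F_0(y)=e^{-\lambda_t\cdot y}$, and set $w^\Lambda(\ell u^*+z)=w(z)e^{\lambda_t\cdot z}/q(\ell u^*)$. For real $|y|\le\ell^{2/3}$ we get
\begin{equation}\label{eq:Lambda}
\E\Big[e^{it\varepsilon_0}w^\Lambda(y_N+\varepsilon_N)e^{-\Lambda\sum_P(y_j+\varepsilon_j)}\Big]=e^{-\Lambda\sum_Py_j}+O(e^{-D'\ell/2}).
\end{equation}

\noindent\textbf{Step 4:} we extrapolate to $\Lambda=0$.

Let $\Lambda_i=\Lambda_0+i/k'$ for $0\le i\le k'$, and let $\beta_i$ be the values at $0$ of the Lagrange basis polynomials for these nodes. Then $\sum|\beta_i|\le C^{k'}=e^{o(\ell)}$. For real $v=O(\ell^{2/3})$, the remainder formula gives
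\[
\Big|\sum_i\beta_ie^{-\Lambda_iv}-1\Big|\le e^{C|v|}\frac{(C|v|)^{k'+1}}{(k'+1)!}\le e^{-D'\ell}.
\]
Define $w_t(z)=\sum_i\beta_iw^{\Lambda_i}(z_N)e^{-\Lambda_i\sum_Pz_j}$. By \eqref{eq:Lambda}, it satisfies \eqref{eq:W3} if $D'$ is large. It satisfies \eqref{eq:envelope} if $\delta$ is small, and Lemma \ref{lem:moment} then gives \eqref{eq:W1} and \eqref{eq:W2}. All the operations used are Borel in $t$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{th:iid}--\ref{th:heavy}}

For $v\in\mathbb H$ put $W(v)=\sum_j(\Omega v)_jG_j$. Then $\E W(v)W(v')=\langle v,v'\rangle$, and $G_j$ is the image of the $j$th column of $\Sigma$. The next lemma is a variant of a standard Gaussian covariance inequality; compare Arcones \cite{Arcones}.

\begin{lemma}\label{lem:var}
Let $V\subset\mathbb H$ be spanned by finitely many sequences, each finitely supported or a column of $\Sigma$. Let $V_j$ be its shift by $j$.
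\begin{enumerate}
\item[(a)] If $F_j$ is a square integrable function of $W(V_j)$, then $\Var\sum_{j=1}^nF_j\le C_V\sum_{j=1}^n\Var F_j$.
\item[(b)] Suppose that the $\xi_j$ are i.i.d., and that the $F_j$ are the shifts of a function of $W(V)$ and $\xi_T$, with $T$ finite. Then $\Var\sum_{j=1}^nF_j\le C_{V,T}\,n\,\E|F_0|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the $F_j$ are real. Let $\Pi_j$ be the orthogonal projection on $V_j$. Each element of $V$ has a bounded Fourier series, so convolution with it is bounded on $\mathbb H$. This gives $\sum_j\Pi_j\le C\,\mathrm{Id}$. Conditional expectation given $W(V_j)$ acts on the $k$th Wiener chaos as $\Pi_j^{\otimes k}$ (see \cite[Chapter 4]{Janson}), and $\Pi_j^{\otimes k}\le\Pi_j\otimes\mathrm{Id}$. Thus $\sum_j\Var\E[F\mid W(V_j)]\le C\Var F$ for every square integrable $F$. For $F=\sum F_j$ we get
\[
\Var F=\sum_j\cov\big(\E[F\mid W(V_j)],F_j\big)\le(C\Var F)^{1/2}\Big(\sum_j\Var F_j\Big)^{1/2},
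\]
which proves (a). For (b), apply (a) given $\xi$, and note that the variables $\E[F_j\mid\xi]$ have a finite range of dependence.
\end{proof}

Let $\theta'\ge1$ and $b=n^{-1/(1+\theta'\kappa+2s)}$. Suppose that \eqref{eq:W1} and \eqref{eq:W2} hold for $b^{-1/2}<t\le b^{-1}$. On this range $\ell\asymp\ln n$. Let $B_n\asymp(\ln n)^{2/3}$ be the infimum of $\ell^{2/3}$ over the range. By $(B_2)$, for every $C$,
\begin{equation}\label{eq:tail}
\E\big[e^{C|\xi_S|}\mathbf 1\{|\xi_S|>B_n\}\big]\text{ decays faster than any power of }n .
\end{equation}
The quantity $x\widehat f_n(x)$ is the mean of the variables
\[
H_j=\frac1{2\pi}\int e^{it(Z_j-y_0)}K^{ft}(tb)w_t(Z_{j+S})\,dt .
\]
On $\{|\xi_S|\le B_n\}$, bound the density of $(\xi_0,\xi_S)$ by a constant and integrate over $\xi_0$ by Plancherel's identity. Off this event, use \eqref{eq:W1} and \eqref{eq:tail}. This gives
\begin{equation}\label{eq:H}
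\E|H_0|^2\le CB_n^{|S|}\int_{|t|\le1/b}\sup_{|y|\le B_n}\E|w_t(y+\varepsilon_S)|^2dt+o(1)\le n^{o(1)}b^{-1-\theta'\kappa}.
\end{equation}
The frequencies $|t|\le b^{-1/2}$ contribute only $O(b^{-1/2-\kappa})$ to the integral.

The kernel $K$ is a Schwartz function whose moments of positive order vanish. With $K_b=b^{-1}K(\cdot/b)$, Taylor's formula and $(B_1)$ give
\begin{equation}\label{eq:bias}
|\E K_b(y_0-\xi_0)-f(y_0)|\le Cb^s .
\end{equation}

\begin{proof}[Upper bounds in Theorem \ref{th:mix}]
Take a regular configuration with value below $\theta'$, and the weights of Theorem \ref{th:weights} with $D=2s+2$. By \eqref{eq:W3} and \eqref{eq:tail}, $\E[H_j\mid\xi]$ differs from $K_b(y_0-\xi_j)$ by $O(b^s)$ in $L^2$. By $(B_3)$ and the covariance inequality for bounded strongly mixing variables, the mean of the $K_b(y_0-\xi_j)$ has variance at most
\[
\frac Cn\Big(b^{-1}+\sum_{k\ge1}\min(1,k^{-2}b^{-2})\Big)\le\frac C{nb}.
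\]
Lemma \ref{lem:var}(a) gives $\E\Var(\widehat f_n(x)\mid\xi)\le Cn^{-1}\E|H_0|^2$. By \eqref{eq:H} and \eqref{eq:bias}, the risk is at most $\rate(\theta')n^{o(1)}$.

It remains to choose the configuration. If $\theta=2$, none is needed, since the argument applies to the constant weights with any $\theta'>2$. Let $\theta<2$. If no $\rho_k$ vanishes, Theorem \ref{th:config} gives a regular configuration for every $\theta'\in(\theta,2)$.

If $\rho_k\le0$ for all $k\ge1$, let finite connected sets $N\cup\{0\}$ exhaust the component of $0$ in the correlation graph. The other components are independent of it, so $R_N\to R$. Take $P=\emptyset$ and a small perturbation of the vector $a_N$ in \eqref{eq:explicit}. By Theorem \ref{th:config}(b) we get regular configurations with values tending to $2/(1+R^2)=\theta$. The last assertion of the theorem follows in the same way with $N=\{k\}$.
\end{proof}

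\begin{proof}[Upper bounds in Theorems \ref{th:iid} and \ref{th:heavy}]
For constant weights, Plancherel's identity gives $\E|H_0|^2\le Cb^{-1-2\kappa}$ under $(B_1)$ alone. Lemma \ref{lem:var}(b) and \eqref{eq:bias} then give risk $O(\rate(2))$. This covers Theorem \ref{th:heavy} and the case $\theta=2$.

Now let $\theta<\theta'<2$, and take a configuration with value below $\theta'$. It need not be regular. Let $\Lambda=\Lambda_0$ be as in Lemma \ref{lem:moment}, and let $\omega$ be a smooth probability density supported in the unit ball of $\R^N$. Put
\[
w_t^0(z)=\frac{\omega(z_N-\ell u^*)}{q(\ell u^*)}\,e^{-\Lambda_0\sum_Pz_j},
\]
\[
m_t(y)=\E[e^{it\varepsilon_0}w^0_t(y+\varepsilon_S)]=e^{-\Lambda_0\sum_Py_j}\int\omega(v+y_N)\frac{q(\ell u^*+v)}{q(\ell u^*)}\,dv .
\]
By \eqref{eq:It}, $m_t(y)$ converges locally uniformly to a positive multiple of $\exp\{\nabla I(u^*)\cdot y_N-\Lambda_0\sum_Py_j\}$. Also $|\partial^\alpha m_t(y)|\le C_\alpha e^{C|y|}$. For $|y|\le c\ell$ this follows from \eqref{eq:It}. For larger $y$ it follows from $\int|q|\le1$ and $|q(\ell u^*)|\ge e^{-C\ell}$. By $(B_2)$, the number $\bar m_t=\E m_t(\xi_S)$ therefore satisfies $\Re\bar m_t\ge c_1>0$ for large $t$, uniformly over the class.

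The oracle weights $w_t=w_t^0/\bar m_t$ satisfy \eqref{eq:envelope}. By independence they give $\E\widehat\Psi(t)=\phi(t)$. Lemma \ref{lem:var}(b), \eqref{eq:H} and \eqref{eq:bias} show that the oracle estimator has risk at most $\rate(\theta')n^{o(1)}$.

We now estimate $\bar m_t$. Write $m_t(y)\zeta(|y|/B_n)=\int h_t(v)e^{iv\cdot y}dv$. The bounds on the derivatives of $m_t$ give $\int|h_t(v)|(1+|v|)^\kappa dv\le n^{o(1)}$. Let $\tilde\phi(v)$ be the projection of $n^{-1}\sum_je^{ivZ_j}/g^{mt}(-v)$ on the closed unit disc. By Lemma \ref{lem:var}(b),
\[
\E|\tilde\phi(v)-\phi(v)|^2\le C(1+|v|)^{2\kappa}/n .
\]
Let $\tilde m_t$ be the projection of $\int h_t(v)\prod_{j\in S}\tilde\phi(v_j)\,dv$ on the half-plane $\{\Re z\ge c_1\}$. Using \eqref{eq:tail} for the truncation, we see that $e_t=\bar m_t/\tilde m_t-1$ satisfies $\E|e_t|^2\le n^{-1+o(1)}$.

Our estimator uses the weights $w_t^0/\tilde m_t$ and is then projected on $[0,M/x]$. Before projection, it differs from the oracle estimator by at most $C(T_1+T_2)$, where
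\[
T_1=\int_{b^{-1/2}}^{1/b}|e_t||\phi(t)|\,dt,\qquad T_2=\int_{b^{-1/2}}^{1/b}|e_t||\widehat\Psi(t)-\phi(t)|\,dt ,
\]
and $\widehat\Psi$ is the oracle version. Since $\int|\phi|^2\le2\pi M$, we have $\E T_1^2\le n^{-1+o(1)}b^{-1}$. Lemma \ref{lem:var}(b), \eqref{eq:W1}, \eqref{eq:W2} and \eqref{eq:tail} give $\Var\widehat\Psi(t)\le Ct^{\theta'\kappa}/n$. Hence $\E T_2\le n^{-1+o(1)}b^{-1-\theta'\kappa/2}$.

After projection the error is bounded. Its square is therefore at most a constant times the sum of the squared oracle error, $T_1^2$ and $T_2$. The risk is at most $\rate(\theta')n^{o(1)}$, and we let $\theta'\downarrow\theta$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{th:iid}--\ref{th:heavy}}

Since $\mathcal P_{iid}\subset\mathcal P_{mix}$, it is enough to consider i.i.d.\ signals. We first treat Theorem \ref{th:iid}. Fix $0<\theta'<\theta$ and put $b=n^{-1/(1+\theta'\kappa+2s)}$. Choose a small $\eta>0$ with $(1-\eta)(\theta-4\eta)>\theta'$, and then an integer $m\ge1$ with $nb^{m\eta}\to0$.

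Let $f_0$ be a centred normal density. Take its variance so large that the corresponding $f_X$ lies in $\mathcal F_{x,r}(A/2,s)$. Let $k$ be a smooth compactly supported function with $k^{(m)}(0)\ne0$, and put
\[
\Delta(y)=c_0b^sk^{(m)}\big((y-y_0)/b\big),\qquad f_\tau=f_0+\tau\Delta\quad(0\le\tau\le1).
\]
For small $c_0$, large $M$ and large $n$, each $f_\tau$ is a density satisfying $(B_1)$ and $(B_2)$, and $f_0/2\le f_\tau\le2f_0$. Expectations below are under $f_\tau$, and the bounds are uniform in $\tau$.

Let $S_j=\Delta(\xi_j)/f_\tau(\xi_j)$. For a bounded statistic $T$ of the sample,
\begin{equation}\label{eq:score}
\frac d{d\tau}\E T=\sum_{j=1}^n\E[TS_j].
\end{equation}
We shall replace $S_0$ by a variable of much smaller variance that has almost the same covariance with every statistic. In Steps 1--3, $T$ is any function of $(Z_j)_{j\in\Z}$ with $|T|\le1$.

\medskip\noindent\textbf{Step 1:} only very small $\varepsilon_0$ matter.

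Put $b_1=b^{1-\eta}$ and $S'=S_0\,\zeta(\varepsilon_0/b_1)$. Condition on all $\xi_j,G_j$ with $j\ne0$. Then $T$ is a function of $Z_0$, and $\varepsilon_0$ has density $p_\mu$, where $\sigma^2=1-R^2$ and $\mu=\E[G_0\mid G_j,j\ne0]$. Moving $m$ derivatives across the convolution and using \eqref{eq:deriv}, we get
\begin{equation}\label{eq:local}
|\E[T(S_0-S')]|\le\E\big\|\Delta*\big[(1-\zeta(\cdot/b_1))p_\mu\big]\big\|_{L^1}\le C(b/b_1)^m\,\E(1+|\mu|)^m\le Cb^{m\eta}.
\end{equation}
In this subsection let $L=\gamma(2b_1)$. Then $S'$ vanishes unless $G_0\ge L$, and $e^{-L^2/2}=b^{(1-\eta)\kappa+o(1)}$.

\medskip\noindent\textbf{Step 2:} we partition the event $\{G_0\ge L\}$.

The set $\mathcal K=\{a:\|a\|^2\le2,\ a_0\ge1\}$ is weakly compact. By homogeneity, $2\|a\|^2-J(a)\ge\theta$ on $\mathcal K$. For each $a\in\mathcal K$ there is a finitely supported $h$ such that
\[
a_j>0\ \text{ and }\ a_j+h_j>0\quad(j\in\supp h),\qquad\|a+h\|^2<J(a)+\eta .
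\]
To find it, let $v$ attain $J(a)$, multiply $v-a$ by a number slightly less than $1$, and truncate. Choose also a finitely supported $a'$ with $\|a-a'\|^2<\eta$. The following conditions on $v$ define a weak neighbourhood $O_a$ of $a$:
\begin{gather*}
v_j>0\ \text{ and }\ v_j+h_j>0\quad(j\in\supp h),\\
\langle v,h\rangle<\langle a,h\rangle+\eta,\qquad2\langle v,a'\rangle-\|a'\|^2>\|a\|^2-\eta .
\end{gather*}
Finitely many of these, say $O_1,\dots,O_p$, cover $\mathcal K$. Denote their shifts by $h^1,\dots,h^p$, and put $h^0=0$.

Let $V$ be spanned by the corresponding vectors $h,a'$ and by the columns of $\Sigma$ with indices in $\{0\}\cup\bigcup_i\supp h^i$. This space does not depend on $n$. Let $G^V$ be the standard Gaussian vector in $V$ defined by $\langle G^V,v\rangle=W(v)$ for $v\in V$. Then $G^V_j=G_j$ at the indices just listed.

Put $\mathcal E_0=\{G_0\ge L,\ \|G^V\|^2>2L^2\}$. The rest of $\{G_0\ge L\}$ splits into disjoint $G^V$-measurable events $\mathcal E_i\subset\{G^V/L\in O_i\}$. We claim that, for large $n$,
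\begin{equation}\label{eq:cost}
\E\Big[\mathbf 1_{\mathcal E_i}\,e^{LW(h^i)+L^2\|h^i\|^2/2}\Big]\le e^{-L^2(\theta-4\eta)/2},\qquad 0\le i\le p .
\end{equation}
For $i=0$ this is a chi-square tail bound, since $\theta\le2$. For $i\ge1$, Markov's inequality for $e^{LW(a')-L^2\|a'\|^2/2}$ gives $\pr(\mathcal E_i)\le e^{-L^2(\|a\|^2-\eta)/2}$. On $\mathcal E_i$ the exponential in \eqref{eq:cost} is at most $e^{L^2(\|a+h\|^2-\|a\|^2+2\eta)/2}$. Multiplying the two bounds proves the claim.

\medskip\noindent\textbf{Step 3:} we move each piece without changing the observations.

Fix $i$ and write $h=h^i$. Define an invertible map $\mathcal T$ of the pair $(G,\xi)$ by
\[
G\mapsto G+Lh,\qquad\xi_j\mapsto\xi_j+u_j,\qquad u_j=\psi(G_j)-\psi(G_j+Lh_j).
\]
It leaves every $Z_j$ unchanged. Put
\[
\mathcal L=e^{-LW(h)-L^2\|h\|^2/2}\prod_{j\in\supp h}\frac{f_\tau(\xi_j+u_j)}{f_\tau(\xi_j)} .
\]
Integrating first over $\xi$, and then using the Cameron--Martin formula, we get $\E[(F\circ\mathcal T)\mathcal L]=\E F$ for nonnegative or integrable $F$. So the variable $S^{(i)}=(S'\mathbf 1_{\mathcal E_i}/\mathcal L)\circ\mathcal T^{-1}$ satisfies
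\[
\E[TS^{(i)}]=\E[TS'\mathbf 1_{\mathcal E_i}],\qquad\E(S^{(i)})^2=\E[(S')^2\mathbf 1_{\mathcal E_i}/\mathcal L].
\]
On $\mathcal E_i$, both $G_j$ and $G_j+Lh_j$ are positive for $j\in\supp h$. Hence $|u_j|\le\psi(0)$. For $|u|\le\psi(0)$,
\begin{equation}\label{eq:shift}
\int\frac{f_\tau(y)^2}{f_\tau(y+u)}\,dy\le C,\qquad\int\frac{\Delta(y)^2}{f_\tau(y+u)}\,dy\le Cb^{2s+1}.
\end{equation}
Integrating over $\xi$ and using \eqref{eq:cost}, we see that $\widetilde S_0=\sum_iS^{(i)}$ satisfies
\begin{equation}\label{eq:surrogate}
\E[T\widetilde S_0]=\E[TS'],\qquad\E\widetilde S_0^2\le b^{\,2s+1+(1-\eta)(\theta-4\eta)\kappa+o(1)}=o(1/n).
\end{equation}
Taking $T=1$ shows that $\E\widetilde S_0=\E S'=0$. Moreover, $\widetilde S_0$ is a function of $G^V$ and of a fixed finite set of the $\xi_j$.

\medskip\noindent\textbf{Step 4:} conclusion.

Let $\widetilde S_j$ be the shifts of $\widetilde S_0$. Combine \eqref{eq:score}, \eqref{eq:local}, \eqref{eq:surrogate}, stationarity and Lemma \ref{lem:var}(b). Uniformly over statistics with $|T|\le1$,
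\[
\Big|\frac d{d\tau}\E T\Big|\le\Big(\Var\sum_{j=1}^n\widetilde S_j\Big)^{1/2}+Cnb^{m\eta}\longrightarrow0 .
\]
So the total variation distance between the laws of the sample under $f_0$ and $f_1$ tends to $0$. Since $|f_1(y_0)-f_0(y_0)|\ge cb^s$, Le Cam's two-point bound \cite[Chapter 2]{Tsybakov} gives $\mathcal R_n(\mathcal P_{iid})\ge c\,\rate(\theta')$ for large $n$. Let $\theta'\uparrow\theta$.

For Theorem \ref{th:heavy}, run the same argument with $2$ in place of $\theta$, taking for $f_0$ a Cauchy density of large scale. In Step 2 take $h=-a'$ and omit the positivity conditions. Then $\|a+h\|^2<\eta$ and $\|a\|^2\ge1$, so \eqref{eq:cost} holds with $2$ in place of $\theta$. On $\mathcal E_i$, $i\ge1$, we have $|G_j|\le\sqrt2L$ for $j\in\supp h$, and hence $|u_j|\le CL^2$. Since $f_0(y)/f_0(y+u)\le C(1+u^2)$, the bounds \eqref{eq:shift} lose only a power of $\ln n$. The rest is unchanged.\hfill$\square$

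\subsection{Proof of Proposition \ref{pro:markov}}

By Lemma \ref{lem:gamma}, $\psi(v)=\min(v,0)^2/(2\nu)+o(v^2)$ as $|v|\to\infty$. The covariance matrix of $(G_{-1},G_1)$ has largest eigenvalue $1+\rho^2$. The restriction on $\lambda$ therefore gives $\E(Y_{-1}Y_1)^{-2\lambda}\le C$ on $\mathcal P_1$.

With $\mu=\rho(G_{-1}+G_1)/(1+\rho^2)$ and $\sigma^2=1-R^2$, we have
\[
m(t)=\E\big[\chi(t,\mu)\,e^{\lambda\psi(G_{-1})+\lambda\psi(G_1)}\big].
\]
Consider the strictly convex function
\[
v_0^2+\sum_{j=\pm1}\Big[\frac{(v_j-\rho v_0)^2}{1-\rho^2}-\frac\lambda\nu\min(v_j,0)^2\Big].
\]
Its minimum on $\{v_0\ge1\}$ equals $\theta_\lambda/2$. It is attained only at $v_0=1$, $v_{\pm1}=\nu\rho/(\nu-\lambda(1-\rho^2))$. At this point $\rho(v_{-1}+v_1)/(1+\rho^2)<4\rho^2/(1+3\rho^2)<1$.

Split the expectation according to whether $(G_{-1},G_1)/L$ lies in a small neighbourhood of $(v_{-1},v_1)$, where again $L=\gamma(1/t)$. Inside it, Lemma \ref{lem:chi}(b) applies, and the argument of $\chi(t,\mu)$ stays in an interval of length $\pi/2$. So there is no cancellation, and this part has modulus $e^{-\ell\theta_\lambda/4+o(\ell)}$. By Lemma \ref{lem:chi}(a), the other part is at most $e^{-\ell(\theta_\lambda/4+c)}$. Hence
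\[
|m(t)|=|t|^{-\theta_\lambda\kappa/2+o(1)}.
\]

Put $\bar c=(\E X_0^{-\lambda})^2\ge M^{-2}$. With $\bar c$ in place of $\widehat c$, the statistic $\widehat\Psi(t)$ is unbiased for $\phi(t)$, and $\E|w_t(Z_S)|^2\le|t|^{\theta_\lambda\kappa+o(1)}$. Since $\xi_0$ is independent of the other variables, Plancherel's identity gives the bound \eqref{eq:H} with $\theta'=\theta_\lambda$, without truncation. By Lemma \ref{lem:var}(b), $\E|\bar c/\widehat c-1|^2\le C/n$. The end of the proof of the upper bound in Theorem \ref{th:iid} now applies with $e_t=\bar c/\widehat c-1$, and gives the stated risk.

Letting $\lambda\uparrow\nu/(2+2\rho^2)$ gives $\mathcal R_n(\mathcal P_1)\le\rate(\theta)n^{o(1)}$. For large $M$, the class $\mathcal P_1$ contains the perturbed normal densities $f_\tau$ of the previous subsection, which gives the lower bound.\hfill$\square$

\end{document}
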